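# A SHORT CONVERGENCE PROOF FOR MODEL-BASED REPARAMETERIZATION POLICY GRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the convergence theorem for model-based reparameterization policy gradient methods. It uses one telescoping sum and one scalar recursion, and it yields the claimed rate with a single rollout per iteration. Both ingredients are known, and we credit them below. The variance and bias bounds that accompany the original theorem are false as stated. We determine exactly when the variance bound holds, and we prove a corrected bias bound for the estimator based on real samples.

## 1 INTRODUCTION

Reinforcement learning (RL) with a differentiable model allows a policy to be trained by backpropagation through short rollouts (Heess et al., 2015; Clavera et al., 2020). The manuscript *Model-Based Reparameterization Policy Gradient Methods*, cited here as [RP], analyzes these reparameterization (RP) methods. Its main theorem bounds the smallest expected squared policy gradient by the bias and variance of the estimator (Proposition 5.2) and deduces a rate (Corollary 5.12). The same theorem appears in Zhang et al. (2023).

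The original proof splits an inner product into three terms, bounds the estimated gradient, and transfers that bound to the true gradient. To obtain the rate, it compares the derivatives of two trajectories through four recursions and lets the batch size grow. We avoid all of these steps.

Our contributions are as follows:

- We prove the main theorem in full. At the step size of [RP], the term linear in the bias disappears.
- We derive the rate from a norm bound on one rollout. This needs no variance estimate, growing batch, or independence within a batch.
- We correct the accompanying variance and bias bounds. The main theorem does not depend on these corrections.

We know of no shorter proof of the complete theorem, but the gain over the general optimization literature is limited. The telescoping step is the standard argument for inexact gradient methods. **On that step we match the simplest known proof and do not improve on it.** Section 5 gives the comparison.

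Sections 2 and 3 fix the setting, Section 4 states the results, and Section 6 contains the counterexamples. The main theorem is proved in Appendices B.1, B.2 and B.4.

## 2 BACKGROUND

**Reinforcement Learning.** Consider a Markov decision process with discount $\gamma\in(0,1)$, initial distribution $\zeta$, reward $r$, and transitions $s'=f(s,a,\xi^*)$. The policy is $a=\pi_\theta(s,\varsigma)$, and the noises $\xi^*,\varsigma$ are drawn independently at each step. With $x=(s,a)$, define

$$Q^{\pi_\theta}(x)=(1-\gamma)\,\mathbb E\Big[\sum_{i\ge0}\gamma^i r(x_i)\,\Big|\,x_0=x\Big],\qquad J(\theta)=\mathbb E_{s_0\sim\zeta}\big[Q^{\pi_\theta}(x_0)\big].$$

The state visitation measure is $\nu=(1-\gamma)\sum_{i\ge0}\gamma^i\,\mathbb P(s_i\in\cdot)$, where $s_0\sim\zeta$.

**Notation.** Norms are Euclidean norms or the induced operator norms. Gradients are row vectors, and $[T]=\{1,\dots,T\}$.

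## 3 MODEL-BASED RP POLICY GRADIENT METHODS

### 3.1 MODEL-BASED GRADIENT ESTIMATION

Fix a model $\widehat f$, a critic $\widehat Q$, and a finite horizon $h$. A rollout $x_0,\dots,x_h$ starts from $s_0\sim\mu$. The DP estimator (derivatives on predictions) generates it with $\widehat f$. The DR estimator (derivatives on real samples) generates it with $f$ and infers the model noise $\xi_i$ from $(x_i,s_{i+1})$.

Both estimators differentiate through $\widehat f$. Along the rollout, put

$$\widehat F_i=\partial_x\widehat f(x_i,\xi_i),\qquad P_i=\begin{pmatrix}I\\ \partial_s\pi_\theta(s_i,\varsigma_i)\end{pmatrix},\qquad U_i=\begin{pmatrix}0\\ \partial_\theta\pi_\theta(s_i,\varsigma_i)\end{pmatrix}.$$

The chain rule for $D_i=\mathrm dx_i/\mathrm d\theta$ reads

$$D_0=U_0,\qquad D_{i+1}=P_{i+1}\widehat F_iD_i+U_{i+1}.\tag{3.1}$$

The estimate from one rollout is

$$g=w\sum_{i=0}^{h-1}\gamma^i\,\nabla r(x_i)D_i+\gamma^h\,\nabla\widehat Q(x_h)D_h.\tag{3.2}$$

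The estimators printed in [RP] have $w=1$, whereas the normalization of $Q$ calls for $w=1-\gamma$. We allow either value unless stated otherwise.

### 3.2 ALGORITHMIC FRAMEWORK

At iteration $t\ge1$, the algorithm fits the model and critic, averages $N$ independent copies of (3.2) to obtain $g_t$, and sets

$$\theta_{t+1}=\theta_t+\eta\, g_t.$$

Let $\mathbb E_t$ denote expectation conditional on everything before these rollouts. The true gradient, mean estimate, bias, and variance are

$$G_t=\nabla J(\theta_t),\qquad m_t=\mathbb E_t[g_t],\qquad b_t=\|G_t-m_t\|,\qquad v_t=\mathbb E_t\|g_t-m_t\|^2.$$

## 4 MAIN RESULTS

Proposition 4.2 and Corollary 4.9 together form the main theorem. Their hypotheses are those of [RP], with the conventions recorded in Appendix A.

**Assumption 4.1 (Lipschitz Smooth Objective).** The gradient $\nabla J$ is $L$-Lipschitz, and the iterates lie in a set $\Theta$ on which $\|\theta\|\le\delta$.

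**Proposition 4.2 (Convergence to Stationary Points).** Let $0<\eta<1/L$, $c=(\eta-L\eta^2)^{-1}$, and $T\ge2$. Under Assumption 4.1,

$$\min_{t\in[T]}\mathbb E\|G_t\|^2\le\frac{4c}{T}\,\mathbb E\big[J(\theta_T)-J(\theta_1)\big]+\frac4T\sum_{t=1}^{T-1}\mathbb E\Big[c\Big(2\delta b_t+\frac\eta2v_t\Big)+b_t^2+v_t\Big].\tag{4.1}$$

If $L\eta\le1/2$, the term $c(2\delta b_t+\eta v_t/2)$ can be deleted. This covers the choice $\eta=1/\sqrt T$, $T\ge4L^2$ made in [RP].

We next bound the size of the estimator.

**Assumption 4.3 (Lipschitz Continuous Functions).** The functions $r,\widehat f,\widehat Q$ are Lipschitz in $x$ with constants $L_r,L_{\widehat f},L_{\widehat Q}$. The policy is $L_\pi$-Lipschitz in $s$ and $L_\theta$-Lipschitz in $\theta$. These constants are uniform over noises and iterations.

Define

$$\ell=\sqrt{1+L_\pi^2},\qquad\rho=\max\{1,\ell L_{\widehat f}\},\qquad\Lambda=\max\{1,\gamma\rho\}.$$

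**Proposition 4.4 (Gradient Norm and Variance).** Under Assumption 4.3, both estimators satisfy

$$\|g_t\|\le K:=L_\theta(L_r+L_{\widehat Q})(h+1)^2\Lambda^h,\qquad v_t\le K^2/N.$$

**Remark 4.5.** Write $\widetilde L_{\widehat f}=\max\{L_{\widehat f},1\}$ and $\widetilde L_\pi=\max\{L_\pi,1\}$. For $h\ge1$, Proposition 5.4 of [RP] asserts that

$$v_t=O\big(h^8\widetilde L_{\widehat f}^{6h}\widetilde L_\pi^{4h}/N\big).$$

If $\gamma\rho\le\widetilde L_{\widehat f}^3\widetilde L_\pi^2$, Proposition 4.4 proves this with $h^4$ in place of $h^8$. For all other values of the constants, Section 6.1 refutes it. In particular, it fails when $L_{\widehat f}=L_\pi=1$ and $\gamma>1/\sqrt2$. The error lies in equation (C.9) of [RP], which omits the direct dependence of $s_i$ on $s_{i-1}$.

The next assumption is used only for the bias.

**Assumption 4.6 (Lipschitz Q-Value).** The reward is bounded, $f$ is uniformly Lipschitz in $x$, and $Q=Q^{\pi_{\theta_t}}$ is $L_Q$-Lipschitz. The functions $r,f,Q$ are $C^1$ in $x$, and $\pi$ is $C^1$ in $(s,\theta)$.

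Let $F_i=\partial_xf(x_i,\xi_i^*)$. Along a real rollout started from $\nu$, define

$$\epsilon_f=\max_{i<h}\mathbb E_t\|\widehat F_i-F_i\|,\qquad\epsilon_v=\mathbb E_t\|\nabla\widehat Q(x_h)-\nabla Q(x_h)\|.$$

**Proposition 4.7 (Gradient Bias).** Let $h\ge1$, $w=1-\gamma$, and $\mu=\beta\nu+(1-\beta)\zeta$ with $\beta\in[0,1]$. Under Assumptions 4.3 and 4.6, the DR estimator satisfies

$$b_t\le\frac{L_\theta}{1-\gamma}\Big(\ell L_Q\,h^2\Lambda^h\epsilon_f+(h+1)(\gamma\rho)^h\epsilon_v+L_Q\big(2\beta+\gamma^{h+1}\big)\Big).$$

**Remark 4.8.** The bound in Proposition 5.8 of [RP] vanishes when $\epsilon_f=\epsilon_v=0$. Section 6.2 shows that the bias need not vanish, and that terms of order $\beta$ and $\gamma^h$ both occur. It also shows that Proposition 4.7 does not extend to DP. We do not address the optimal horizon in Proposition 5.10 of [RP], whose derivation uses the false bias bound.

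**Corollary 4.9 (Convergence Rate).** Let $\eta=1/\sqrt T$ and $\Delta=\sup_\Theta J-\inf_\Theta J$. Under Assumptions 4.1 and 4.3, for either estimator, every $T\ge2$, and every $N\ge1$,

$$\min_{t\in[T]}\mathbb E\|G_t\|^2\le\frac{4\Delta+LK^2}{\sqrt T}+\frac2T\sum_{t=1}^{T-1}\mathbb E[b_t^2].$$

Put $\varepsilon(T)=\sum_{t<T}b_t$. Since $\sum_{t<T}b_t^2\le\varepsilon(T)^2$, this implies the rate of [RP], namely

$$\mathbb E\big[16\delta\,\varepsilon(T)/\sqrt T+4\varepsilon(T)^2/T\big]+O(1/\sqrt T),$$

which is derived there with $N$ of order $\sqrt T$.

## 5 RELATED WORK

**Inexact Gradient Methods.** The one-step inequality in Appendix B.1 is known. See Friedlander & Schmidt (2012) for step size $1/L$ and Li et al. (2021, Lemma 2) for the general form. Summing such inequalities is standard (Ghadimi & Lan, 2013). For Proposition 4.2, we add only the observation that this argument gives the exact statement of [RP].

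The closest result to Corollary 4.9 is due to Ajalloeian & Stich (2020). They obtain a rate of the same form from a variance bound and a step-size restriction. We use the classical bounded-gradient argument instead. It needs neither, and it applies because RP estimates are bounded on every rollout.

**Differentiable Models.** Wang et al. (2019) bound the Lipschitz constant of a reparameterized return. Westenbroek et al. (2023) bound the variance by a uniform bound on the estimator, for deterministic dynamics without a critic. They also illustrate exponential growth with a scalar linear system. Proposition 4.4 and Section 6.1 use these ideas. Treating $(s,a)$ as one vector replaces their transition-matrix expansion by a scalar recursion, with the sharp growth factor for Assumption 4.3.

Zhang & Zou (2026, Proposition 4.7) bound the amplification of critic error, which corresponds to our $\epsilon_v$ term. Our bias proof adapts the telescoping used in the simulation lemma (Kearns & Singh, 2002) and the performance difference lemma (Kakade & Langford, 2002).

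## 6 COUNTEREXAMPLES

### 6.1 GRADIENT VARIANCE

Suppose $\gamma\rho>\widetilde L_{\widehat f}^3\widetilde L_\pi^2$. Then $\rho=\ell L_{\widehat f}>1$ and $L_\pi>0$. Let the true states be independent standard Gaussians, so that $\mu=\nu=\zeta$. Take

$$\pi_\theta(s)=L_\pi s+\theta,\qquad\widehat f(s,a)=\frac{L_{\widehat f}}{\ell}(s+L_\pi a),\qquad r(s,a)=\sqrt{1+s^2},\qquad\widehat Q=0.$$

Assumption 4.3 holds, and the claimed variance bound makes no assumption on model accuracy. At the initial parameter $\theta_1=0$, a DP rollout has $s_i=\rho^is_0$, so

$$g=w\,\frac{L_{\widehat f}L_\pi}{\ell}\sum_{i=1}^{h-1}\gamma^i\frac{s_i}{\sqrt{1+s_i^2}}\sum_{j<i}\rho^j.$$

This is odd in $s_0$ and therefore has mean zero. All summands have the same sign. On the event $|s_0|\ge1$, for $h\ge2$, the last one has magnitude at least $\gamma^{h-1}\rho^{h-2}/\sqrt2$. Hence $v_1=\Omega((\gamma\rho)^{2h}/N)$, which exceeds the claimed bound as $h\to\infty$.

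### 6.2 GRADIENT BIAS

Let states, actions, and parameters lie in $[-1,1]$, with $r(s,a)=a$ and $\pi_\theta(s)=\theta s$. Let $\zeta$ have mean $-\gamma$, and let each later state be drawn independently with mean $1-\gamma$. Choose both laws with continuous densities. Then $\nu$ has mean zero, so

$$J\equiv0,\qquad Q^{\pi_\theta}(s,a)=(1-\gamma)(a+\gamma\theta).$$

Take $\widehat f=f$ and $\widehat Q=Q$. Their derivatives in $x$ are constant, so the model and critic errors of [RP] vanish however the rollouts are coupled. Its density assumption also holds, since $\zeta\le\nu/(1-\gamma)$. For $h\ge1$, both estimators equal

$$g=w\sum_{i<h}\gamma^is_i+(1-\gamma)\gamma^hs_h.$$

If $\beta=1$, then $\mathbb E[g]\ge(1-\gamma)^2\gamma^h>0$ for either value of $w$. This contradicts the claimed zero bias. For $w=1-\gamma$ and general $\beta$, the bias is exactly $\gamma(1-\gamma)|\beta-\gamma^h|$.

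Now replace the model by $\widehat f\equiv0$, which still has the correct Jacobian. For $\beta=0$, the DP estimator has bias $w\gamma$ at every $h\ge1$. Thus derivative errors and truncation alone do not control its bias.

## 7 CONCLUSION

The convergence theorem of [RP] follows from the smoothness of the objective and a norm bound on a single rollout. The growth of that bound is governed by $\gamma L_{\widehat f}\sqrt{1+L_\pi^2}$. An exact model and critic do not by themselves remove the bias.

## REFERENCES

Ahmad Ajalloeian and Sebastian U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

Anonymous [RP]. Model-based reparameterization policy gradient methods. Manuscript.

Ignasi Clavera, Violet Fu, and Pieter Abbeel. Model-augmented actor-critic: Backpropagating through paths. arXiv:2005.08068, 2020.

Michael P. Friedlander and Mark Schmidt. Hybrid deterministic-stochastic methods for data fitting. *SIAM Journal on Scientific Computing*, 34(3), 2012.

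Saeed Ghadimi and Guanghui Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4), 2013.

Nicolas Heess et al. Learning continuous control policies by stochastic value gradients. In *NeurIPS*, 2015.

Sham Kakade and John Langford. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

Michael Kearns and Satinder Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49, 2002.

Zhize Li, Hongyan Bao, Xiangliang Zhang, and Peter Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. In *ICML*, 2021.

David Silver et al. Deterministic policy gradient algorithms. In *ICML*, 2014.

Huan Wang, Stephan Zheng, Caiming Xiong, and Richard Socher. On the generalization gap in reparameterizable reinforcement learning. In *ICML*, 2019.

Tyler Westenbroek, Jacob Levy, and David Fridovich-Keil. Enabling efficient, reliable real-world reinforcement learning with approximate physics-based models. arXiv:2307.08168, 2023.

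Jie Zhang and Junye Zou. When do pathwise policy gradients beat REINFORCE? Smoothing and support in world models and simulators. arXiv:2612.28750, 2026.

Shenao Zhang, Boyi Liu, Zhaoran Wang, and Tuo Zhao. Model-based reparameterization policy gradient methods: Theory and practical algorithms. In *NeurIPS*, 2023.

## A ASSUMPTION CLARIFICATION

**Regularity.** As in [RP], the derivatives evaluated by the algorithm are assumed to exist. Smoothness is understood on a convex set containing $\Theta$. Since $\Theta$ is bounded, $J$, $G_t$, and $g_t=(\theta_{t+1}-\theta_t)/\eta$ are bounded there. In particular, $\Delta<\infty$.

**Expectations.** The quantities $b_t$ and $v_t$ depend on the past, so we place them inside expectations. If they are treated as deterministic bounds, as in [RP], these expectations can be dropped.

**Indices.** The sum printed in [RP] also contains a nonnegative term for $t=0$, which only weakens (4.1). The condition $T\ge2$ is necessary: for $T=1$ and exact gradients, the printed right-hand side is zero. If the iterates are numbered from $\theta_0$, our proof also gives (4.1) for every $T\ge1$ with $J(\theta_0)$ in place of $J(\theta_1)$, and with the sum and minimum over $0\le t<T$.

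## B PROOFS

### B.1 PROOF OF PROPOSITION 4.2

*Proof.* Since $\nabla J$ is $L$-Lipschitz,

$$J(\theta_{t+1})-J(\theta_t)=\eta\int_0^1\langle\nabla J(\theta_t+u\eta g_t),g_t\rangle\,\mathrm du\ \ge\ \eta\langle G_t,g_t\rangle-\frac{L\eta^2}{2}\|g_t\|^2.\tag{B.1}$$

As $L\eta\le1$, the right-hand side is at least $\frac\eta2\big(\|G_t\|^2-\|G_t-g_t\|^2\big)$. Sum over $1\le t<T$, take expectations using $\mathbb E_t\|G_t-g_t\|^2=b_t^2+v_t$, and multiply by $4c$. With $\lambda=2c\eta=2/(1-L\eta)\ge2$, this gives

$$\lambda\sum_{t=1}^{T-1}\mathbb E\|G_t\|^2\le4c\,\mathbb E\big[J(\theta_T)-J(\theta_1)\big]+\lambda\sum_{t=1}^{T-1}\mathbb E[b_t^2+v_t].\tag{B.2}$$

The left-hand side is at least $T\min_t\mathbb E\|G_t\|^2$, because $2(T-1)\ge T$. If $L\eta\le1/2$, then $\lambda\le4$ and the stronger claim follows. This completes the case treated in [RP].

For larger steps, use $(b_t-\|m_t\|)^2\le\|G_t\|^2$ and $\eta\|m_t\|\le2\delta$ to get

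$$(\lambda-2)b_t^2\le(\lambda-2)\|G_t\|^2+8c\delta b_t.$$

Substituting into (B.2) and cancelling leaves the coefficient $2$ on the left and the summand $8c\delta b_t+2c\eta v_t+2b_t^2$ on the right. This implies (4.1). □

### B.2 PROOF OF PROPOSITION 4.4

*Proof.* We have $\|P_i\|\le\ell$, $\|\widehat F_i\|\le L_{\widehat f}$, and $\|U_i\|\le L_\theta$. Thus (3.1) gives $\|D_{i+1}\|\le\rho\|D_i\|+L_\theta$, and by induction

$$\|D_i\|\le(i+1)L_\theta\,\rho^i.\tag{B.3}$$

Substituting into (3.2) gives $\|g\|\le K$. An average of such vectors also has norm at most $K$. If the $N$ vectors are independent, its variance is at most $K^2/N$. □

### B.3 PROOF OF PROPOSITION 4.7

*Proof.* Condition on the past, and write $\theta=\theta_t$ and $q_i=\nabla Q(x_i)$. A subscript on $\mathbb E$ now indicates the law of $s_0$.

The Lipschitz bounds allow us to differentiate the Bellman equation under the expectation:

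$$(1-\gamma)\nabla r(x_i)=q_i-\gamma\,\mathbb E\big[q_{i+1}P_{i+1}F_i\,\big|\,\text{history up to }x_i\big].$$

Multiply on the right by $\gamma^iD_i$, which is determined by that history. By (3.1),

$$P_{i+1}F_iD_i=D_{i+1}-U_{i+1}-P_{i+1}(\widehat F_i-F_i)D_i.$$

When we sum over $i<h$, the terms $\gamma^i\mathbb E_\mu[q_iD_i]$ telescope, leaving

$$\begin{aligned}m_t={}&\sum_{i=0}^h\gamma^i\,\mathbb E_\mu[q_iU_i]+\sum_{i=0}^{h-1}\gamma^{i+1}\,\mathbb E_\mu\big[q_{i+1}P_{i+1}(\widehat F_i-F_i)D_i\big]\\&+\gamma^h\,\mathbb E_\mu\big[(\nabla\widehat Q(x_h)-q_h)D_h\big].\end{aligned}\tag{B.4}$$

Since $\nu\ge(1-\gamma)\zeta$, we have $\mu\le\nu/(1-\gamma)$. Together with (B.3), this bounds the last two terms of (B.4) by the stated $\epsilon_f$ and $\epsilon_v$ terms.

It remains to compare the first sum with $G_t$. Telescoping the bounded value function of $\pi_\theta$ along a trajectory $(s_i')$ of another policy $\pi_{\theta'}$ gives

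$$J(\theta')-J(\theta)=\sum_{i\ge0}\gamma^i\,\mathbb E_\zeta\big[Q(s_i',\pi_{\theta'}(s_i',\varsigma_i))-Q(s_i',\pi_\theta(s_i',\varsigma_i))\big].$$

Each bracket has magnitude at most $L_QL_\theta\|\theta'-\theta\|$. For fixed noises, $s_i'\to s_i$ as $\theta'\to\theta$. Dominated convergence and the $C^1$ assumption therefore give the policy gradient formula (cf. Silver et al., 2014)

$$G_t=\sum_{i\ge0}\gamma^i\,\mathbb E_\zeta[q_iU_i].$$

Now $\|q_iU_i\|\le L_QL_\theta$ and $\mu-\zeta=\beta(\nu-\zeta)$. Hence the first sum in (B.4) differs from $G_t$ by at most $L_QL_\theta(2\beta+\gamma^{h+1})/(1-\gamma)$. □

### B.4 PROOF OF COROLLARY 4.9

*Proof.* Apply $\mathbb E_t$ to (B.1), which holds for every $\eta>0$. Since $\|g_t\|\le K$ and $2\langle G_t,m_t\rangle\ge\|G_t\|^2-b_t^2$,

$$\|G_t\|^2\le\frac2\eta\,\mathbb E_t\big[J(\theta_{t+1})-J(\theta_t)\big]+b_t^2+L\eta K^2.$$

Take expectations and average over $1\le t<T$. The increments of $J$ sum to at most $\Delta$, so the claim follows from $T-1\ge T/2$ and $\eta=1/\sqrt T$. □
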